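\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{maintheo}{{\sc Theorem}}
\newtheorem{mainprop}{{\sc Proposition}}
\newtheorem{lem}[theo]{{\sc Lemma}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\jcal}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title[Random spherical harmonics as Steklov eigenfunctions]
{Random spherical harmonics as Steklov eigenfunctions of smooth metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct $C^\infty$ metrics on the three-ball, arbitrarily close to the Euclidean metric and equal to it outside a given interior shell, whose $N$th cluster of Steklov eigenvalues is governed by a GOE matrix for every large $N$. On the boundary, the eigenfunctions of the cluster agree up to $O(N^{-\infty})$ with a Haar distributed basis of spherical harmonics; the bases for different $N$ are dependent. It follows that the full sequence of eigenfunctions is quantum uniquely ergodic, converges locally to Berry's random wave and obeys the Nazarov--Sodin law, and that the ratios of consecutive eigenvalue gaps have the GOE distribution. Along a sparse set of degrees, arbitrary real bases can be realized, among them Wigner induced bases. A related construction gives, on every closed connected three-manifold, a $C^\infty$ metric whose Laplace eigenvalues have GOE gap ratios along a set of indices of lower density at least $1-\varepsilon$. All these metrics are specially constructed, and the clusters are narrower than any power of the frequency.
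\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $P$ be the Laplacian of a closed Riemannian manifold, or another self-adjoint pseudo-differential operator whose principal symbol is a positive power of $|\xi|$. An orthonormal basis $\varphi_j$ of eigenfunctions of $P$ is quantum uniquely ergodic (QUE) if
\begin{equation}\label{eqn:que}
\langle A\varphi_j,\varphi_j\rangle\rightarrow\omega(A)\quad\text{for every classical }A\in\Psi^0,
\end{equation}
where $\omega(A)$ is the Liouville average of the principal symbol over the cosphere bundle. Ergodicity of the geodesic flow gives \eqref{eqn:que} outside a set of indices of density zero \cite{S,Z87,CdV}. In negative curvature three stronger statements are expected: \eqref{eqn:que} holds without exceptions \cite{RS}, the eigenfunctions look like Gaussian random waves \cite{Be}, and the eigenvalues look like those of the Gaussian orthogonal ensemble (GOE) \cite{BGS}. For Hecke bases on compact arithmetic surfaces, the first is a theorem of Lindenstrauss \cite{L}.

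Random spherical harmonics are the usual model for this behavior. Zelditch \cite{Z1} proved that a Haar distributed basis of spherical harmonics is quantum ergodic. QUE and sup-norm bounds followed in \cite{V,BL}, and the number of nodal domains was found by Nazarov and Sodin \cite{NS}. Chang \cite{C} proved quantum ergodicity when the basis consists of the eigenvectors of a generalized Wigner matrix in each degree; for Wigner matrices, QUE with a nearly optimal rate is now available from \cite{CES}. In all these results the basis is chosen by hand, and the geometry does not distinguish it from any other. It can be made distinguished by adding a block-diagonal random matrix to the Laplacian. Chatterjee and Galkowski \cite{CG} produce QUE operators on very general domains in this way, and they ask for a perturbation of the geometry in place of one defined through the spectral decomposition.

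We show that a smooth perturbation of the geometry does produce these random matrices, provided that the sphere is regarded as a boundary. Let $(X,g_0)$ be a smooth compact connected Riemannian three-manifold with $\partial X=S^2$, in which a collar of the boundary is isometric to the Euclidean shell $\{r_0<|y|\le1\}$. The main example is the unit ball. Fix radii $0<r_0<r_1<R<1$. For a smooth function $w>-1$ supported in $\{r_1\le r\le R\}$, let $g_w$ be the metric equal to $g_0$ off the collar and to
\begin{equation}\label{eqn:metric}
g_w=dr^2+\big(1+w(r,\theta)\big)\,r^2g_{S^2}
\end{equation}
on it. The Steklov problem is
\begin{equation*}
\Delta_{g_w}u=0\ \text{ in }X,\qquad \partial_ru=\sigma u\ \text{ on }S^2.
\end{equation*}
Its eigenvalues $0=\sigma_0<\sigma_1\le\dotsb$ are those of the Dirichlet-to-Neumann map $\Lambda_w$, an elliptic operator on the round sphere with principal symbol $|\xi|$. By Steklov eigenfunctions we always mean the boundary values $\varphi_j$. They are taken real and orthonormal for the rotation invariant probability measure $d\theta$.

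Let $\hcal_N$ be the space of real spherical harmonics of degree $N$, of dimension $d_N=2N+1$. On the Euclidean ball it is the eigenspace for $\sigma=N$, which occupies the indices $j=N^2+N+k$ with $-N\le k\le N$. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-p})$ for every $p$, uniformly in $k$; the constants may depend on the metric.

\begin{maintheo}\label{theo:main}
There is a centered Gaussian field $W$, almost surely $C^\infty$ and supported in $\{r_1\le r\le R\}$, and there are GOE matrices $H_N$ on $\hcal_N$, defined on the same probability space but not independent, with the following property. Let $\mu_{N,-N}<\dotsb<\mu_{N,N}$ be the eigenvalues of $H_N$ and $\psi_{N,k}$ its unit eigenvectors. Almost surely, for every $t>0$ with $1+tW>0$, all but finitely many Steklov eigenvalues of $g_{tW}$ are simple, and for $j=N^2+N+k$,
\begin{gather}
\sigma_j=N+tN^2R^{2N}e^{-N^{3/4}}\big(\mu_{N,k}+O(N^{-\infty})\big),\label{eqn:main values}\\
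\varphi_j=\pm\psi_{N,k}+O(N^{-\infty})\quad\text{in $C^p(S^2)$ for every $p$.}\label{eqn:main vectors}
\end{gather}
\end{maintheo}

Since $t$ and, on the ball, $R$ may be arbitrarily small, a $C^\infty$-small change of the metric near the center suffices. The eigenvectors of a GOE matrix are Haar distributed, so the theory of random spherical harmonics now describes every high eigenfunction of a single operator. For the eigenvalues we use the gap ratio \cite{OH,ABGR}, which requires no unfolding. Let $\nu$ be the law of the ratio of two consecutive gaps in the bulk of the GOE (see Section~\ref{sec:rmt}).

\begin{maintheo}\label{theo:chaos}
Almost surely, each metric $g_{tW}$ of Theorem~\ref{theo:main} has the following properties as $j\to\infty$ through all integers.
\begin{enumerate}
\item[(i)] $\langle A\varphi_j,\varphi_j\rangle=\omega(A)+O\big((\log\sigma_j/\sigma_j)^{1/2}\big)$ for every classical $A\in\Psi^0(S^2)$.
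\item[(ii)] $\|\varphi_j\|_\infty=O\big((\log\sigma_j)^{1/2}\big)$.
\item[(iii)] If $e\colon\R^2\to T_\theta S^2$ is a uniformly random orthonormal frame at a uniformly random point, then $y\mapsto\varphi_j(\exp_\theta(ey/\sigma_j))$ converges in law, in $C(\R^2)$, to the centered Gaussian field with covariance $J_0(|y-y'|)$.
\item[(iv)] $\varphi_j$ has $(c_{\mathrm{NS}}+o(1))j$ nodal domains on $S^2$, where $c_{\mathrm{NS}}>0$ is the constant of Theorem~\ref{theo:NS}.
\item[(v)] The ratios $(\sigma_{j+2}-\sigma_{j+1})/(\sigma_{j+1}-\sigma_j)$ are equidistributed with respect to $\nu$.
\end{enumerate}
\end{maintheo}

Part (iii) is Berry's prediction in the form given to it in \cite{ABL,I}. We know of no published example of a smooth compact manifold with eventually simple Laplace or Steklov spectrum for which (iii) or (v) has been proved. Note that the classical flow of $\Lambda_w$ is the geodesic flow of the round sphere, which is periodic.

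If only some degrees are to be controlled, the bases may be arbitrary.

\begin{maintheo}\label{theo:sparse}
Let $\ncal$ be a set of positive integers with $\#(\ncal\cap[1,T])=O(T^{1/2})$, and for $N\in\ncal$ let $\{\psi_{N,k}\}$ be any orthonormal basis of the real space $\hcal_N$. There is a smooth $W$ supported in $\{r_1\le r\le R\}$ such that, for every $t>0$ with $1+tW>0$, the Steklov eigenvalues $\sigma_{N^2+N+k}$ of $g_{tW}$ are simple for large $N\in\ncal$, and \eqref{eqn:main vectors} holds along $\ncal$.
\end{maintheo}

This includes the real symmetric version of the independent Wigner induced bases of \cite{C}, along the perfect squares for example. Our last theorem carries the eigenvalue statement over to the Laplacian, at the cost of a small proportion of the spectrum.

\begin{maintheo}\label{theo:closed}
Let $M$ be a closed connected three-manifold and $\varepsilon>0$. There are a $C^\infty$ metric on $M$, with Laplace eigenvalues $\lambda_0<\lambda_1\le\dotsb$, and a set of indices $\jcal$ of lower density at least $1-\varepsilon$, such that the ratios $(\lambda_{j+2}-\lambda_{j+1})/(\lambda_{j+1}-\lambda_j)$, $j\in\jcal$, are well defined and equidistributed with respect to $\nu$.
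\end{maintheo}

We make three remarks. First, the interior is essential to the method. For a smooth potential on $S^2$ itself, the clusters split at polynomial order according to the averages of the potential over great circles, and these averages constrain the eigenfunctions \cite{We,MR}. Steklov clusters have a similar expansion in terms of the boundary jet \cite{PUV}. Our perturbation contributes nothing to any such expansion. A harmonic function of degree $N$ feels $W$ mainly at distance about $N^{-1/4}$ from the outer edge of its support. There $W$ is so small that it can oscillate like white noise at angular frequency $N$ and still be smooth.

Second, one function must serve all degrees at once, and this is the main difficulty. To first order, the trace of the $N$th block of the perturbation is a positive multiple of $\iint w\,r^{2N}d\theta\,dr$. By M\"untz's theorem these moments cannot change sign along a set of $N$ of positive density, as the traces of independent GOE matrices do. We therefore use the same Gaussian variables in every degree. Making each block a GOE matrix then becomes a moment problem whose data have a singularity at the threshold degree. It is solved in Section~\ref{sec:linear}.

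Finally, we make no claim about generic metrics. Also, the clusters are far narrower than the mean spacing given by Weyl's law. So Theorems~\ref{theo:chaos}(v) and~\ref{theo:closed} concern ratios of gaps, and do not give the conjecture of \cite{BGS} for spacings measured in units of the mean spacing. Theorem~\ref{theo:closed} asserts nothing about equidistribution of eigenfunctions.

Section~\ref{sec:rmt} lists the probabilistic results that we quote. Section~\ref{sec:linear} treats the linearized problem (Proposition~\ref{prop:linear}). Theorems~\ref{theo:main}--\ref{theo:sparse} are proved in Section~\ref{sec:main}, and Theorem~\ref{theo:closed} in Section~\ref{sec:closed}.

\subsection{Gaussian matrices and random spherical harmonics}\label{sec:rmt}

A GOE matrix on an $n$-dimensional Euclidean space is a random symmetric operator $H$ with density proportional to $e^{-\tr H^2/2}$. Equivalently, its coordinates in a Hilbert--Schmidt orthonormal basis of the symmetric operators are independent standard Gaussians. Its ordered eigenvalues have density proportional to $e^{-U}$ on $\{\mu_1<\dotsb<\mu_n\}$, where
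\begin{equation}\label{eqn:U}
U(\mu)=\tfrac12\sum_i\mu_i^2-\sum_{i<j}\log(\mu_j-\mu_i).
\end{equation}
Its eigenvectors, with independent random signs, form a Haar distributed basis. Each of them, $\psi$, is uniform on the unit sphere and satisfies L\'evy's inequality
\begin{equation}\label{eqn:levy}
\P\big(|F(\psi)-\E F(\psi)|>s\big)\le Ce^{-cns^2}\quad\text{for $1$-Lipschitz $F$.}
\end{equation}

Near each bulk energy, the eigenvalues rescaled to unit density converge in law to the stationary simple point process $\mathrm{Sine}_1$; see \cite[Theorem~1]{VV}. If $x_i$ are its points in increasing order, the formula
\begin{equation*}
\int\Phi\,d\mathcal P=\E\sum_{x_i\in[0,1]}\Phi(x_{i+1}-x_i,\,x_{i+2}-x_{i+1})
\end{equation*}
defines a probability measure $\mathcal P$ on $(0,\infty)^2$. The measure $\nu$ is its image under $(s,s')\mapsto s'/s$.

Now let $B$ be a deterministic symmetric matrix with $\|B\|\le C\sqrt n$, and let $y_1\le\dotsb\le y_n$ be the eigenvalues of $n^{-1/2}(H+B)$. Let $\varrho$ be the self-consistent density of states of \cite{EKS}. It is a probability density whose supremum and support are bounded in terms of $C$, and for $B=0$ it tends to the semicircle density. Put
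\begin{equation*}
\mathbf s_i=n\varrho(y_i)\,(y_{i+1}-y_i,\ y_{i+2}-y_{i+1}).
\end{equation*}

\begin{theo}[Gap universality, \cite{EKS} Corollary~2.6]\label{theo:EKS}
Let $\delta>0$ and $\Phi\in C_c^\infty(\R^2)$. If $i=\lceil n\int_{-\infty}^E\varrho\rceil$ for some $E$ with $\varrho(E)\ge\delta$, then $\E\Phi(\mathbf s_i)$ differs by $O(n^{-c})$ from the expectation of $\Phi$ at the two rescaled gaps in the middle of the GOE spectrum. The constants depend only on $C$, $\delta$ and $\Phi$.
\end{theo}

\begin{theo}[Norm bounds, \cite{BBH} (1.2) and (1.11)]\label{theo:BBH}
Let $G=\sum_i\xi_iB_i$, where the $\xi_i$ are independent standard Gaussians and the $B_i$ are Hilbert--Schmidt orthogonal symmetric $n\times n$ matrices, $n\ge2$. Put $\varsigma^2=\|\E G^2\|$ and $v=\max_i\|B_i\|_{\mathrm{HS}}$. Then
\begin{equation*}
\E\|G\|\le C\varsigma(\log n)^{1/2}\quad\text{and}\quad\E\|G\|\le C\big(\varsigma+v(\log n)^{3/2}\big).
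\end{equation*}
\end{theo}

\begin{theo}[Nodal count, \cite{NS} Theorem~1.1]\label{theo:NS}
There is $c_{\mathrm{NS}}>0$ with the following property. If $\psi$ is uniform on the unit sphere of $\hcal_N$ and $\delta>0$, then the number of components of $\{\psi=0\}$ lies within $\delta N^2$ of $c_{\mathrm{NS}}N^2$ with probability at least $1-C_\delta e^{-c_\delta N}$.
\end{theo}

\section{Linearized case}\label{sec:linear}

Let $\Pi_N$ be the orthogonal projection onto $\hcal_N$ and let $Y_N^m$, $|m|\le N$, be an orthonormal basis of $\hcal_N$. For a real function $f$ on $S^2$ put $T_N(f)=\Pi_Nf\Pi_N$. Write
\begin{equation*}
\tau_N=e^{-N^{3/4}},\qquad x=2\log(R/r),\qquad x_*=2\log(R/r_1).
\end{equation*}
We say that $W$ \emph{realizes} the symmetric operators $(H_N)_{N\in\ncal}$ if it is real, smooth, supported in $\{r_1\le r\le R\}$, and
\begin{align}
\int T_N\big(W(r,\cdot)\big)\,r^{2N}dr&=R^{2N}\tau_N\big(H_N+O(N^{-\infty})\big)&&(N\in\ncal),\label{eqn:first}\\
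\sup\, r^N|W|&\le CR^N\tau_N^{0.53}&&(N\ge1).\label{eqn:second}
\end{align}
The left side of \eqref{eqn:first}, multiplied by $N^2$, will be the first variation of $\Pi_N\Lambda_w\Pi_N$. Condition \eqref{eqn:second}, with an exponent larger than $\frac12$, will make the higher order terms negligible.

That $T_N$ is onto is classical (see \cite{CdV2}), and the same structure constants occur in the perturbation theory of nearly spherical domains \cite{VO}. We need the singular values of $T_N$ exactly. Put $a(t)=\Gamma(t+\frac12)/(\sqrt\pi\,\Gamma(t+1))$ and
\begin{equation}\label{eqn:kappa}
\kappa_{N,\ell}=\frac{(2N+1)^2}{2N+2\ell+1}\cdot\frac{a(\ell)^2\,a(N-\ell)}{a(N+\ell)},\qquad0\le\ell\le N.
\end{equation}

\begin{lem}\label{lem:basis}
The map $T_N$ vanishes on harmonics of odd degree and on those of degree greater than $2N$. The operators
\begin{equation*}
T_N^{\ell,m}=\kappa_{N,\ell}^{-1/2}\,T_N(Y_{2\ell}^m),\qquad0\le\ell\le N,\quad|m|\le2\ell,
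\end{equation*}
form a Hilbert--Schmidt orthonormal basis of the symmetric operators on $\hcal_N$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
The kernel of $\Pi_N$ is $d_NP_N(\theta\cdot\theta')$, where $P_N$ is the Legendre polynomial. Hence
\begin{equation*}
\tr T_N(f)T_N(f')=d_N^2\iint P_N(\theta\cdot\theta')^2f(\theta)f'(\theta')\,d\theta\,d\theta'.
\end{equation*}
By the Funk--Hecke formula this form is diagonal in spherical harmonics, with eigenvalue $\frac12d_N^2\int_{-1}^1P_N^2P_q$ in degree $q$. By the Adams--Neumann formula for the integral of three Legendre polynomials, this number is $\kappa_{N,\ell}$ if $q=2\ell\le2N$ and is zero otherwise. So the $T_N^{\ell,m}$ are orthonormal. There are $\sum_{\ell\le N}(4\ell+1)=d_N(d_N+1)/2$ of them.
\end{proof}

Formula \eqref{eqn:kappa} defines $\kappa_{\ell+t,\ell}$ as a holomorphic function of $t$ without zeros in $\Re t>-\frac12$. For $\Re t\ge-\frac14$, Stirling's formula gives $|a(t)|\asymp(1+|t|)^{-1/2}$. Therefore, uniformly in $\ell$,
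\begin{equation}\label{eqn:kappa size}
|\kappa_{\ell+t,\ell}|\asymp\frac{(1+\ell+|t|)^{3/2}}{(1+\ell)(1+|t|)^{1/2}}\ge1\qquad(\Re t\ge-\tfrac14).
\end{equation}

\begin{mainprop}\label{prop:linear}
\textup{(a)} There are real functions $v_\ell\in C^\infty(\R)$, supported in $[0,x_*]$, such that for every real array with $|\xi_{\ell,m}|\le C(1+\ell)$ the function
\begin{equation}\label{eqn:W}
W(r,\theta)=\frac2r\sum_{\ell\ge0}\sum_{|m|\le2\ell}\xi_{\ell,m}\,v_\ell(x)\,Y_{2\ell}^m(\theta)
\end{equation}
realizes the whole sequence
\begin{equation}\label{eqn:HN}
H_N=\sum_{\ell\le N}\sum_{|m|\le2\ell}\xi_{\ell,m}T_N^{\ell,m},\qquad N\ge1.
\end{equation}

\textup{(b)} If $\#(\ncal\cap[1,T])=O(T^{1/2})$, then every sequence $(H_N)_{N\in\ncal}$ of symmetric operators with polynomially bounded norms is realized by some $W$.
\end{mainprop}

As in the moment method of control theory \cite{FR}, we prescribe Laplace transforms through entire functions and a decaying multiplier.

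\begin{lem}\label{lem:laplace}
Let $F$ be entire and real on $\R$, with $|F(z)|\le D\exp(|z|^{3/4}/100)$ for $\Re z\ge0$. There is a real $V\in C^\infty(\R)$, vanishing for $x\le0$, such that $\int V(x)e^{-Nx}dx=\tau_NF(N)$ for $N\ge1$ and
\begin{equation}\label{eqn:V bound}
|V^{(p)}(x)|\le C_pD\exp\big(sx-0.95\,s^{3/4}\big)\quad\text{for all }s\ge0,\ x\in\R.
\end{equation}
The constants $C_p$ depend only on $p$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
On the line $\Re z=s\ge0$ we have $\Re z^{3/4}\ge\cos(3\pi/8)|z|^{3/4}$. By concavity of $\log\cos$ we also have $\Re z^{3/4}\ge s^{3/4}$. Hence $\Re z^{3/4}\ge0.95\,s^{3/4}+0.019|z|^{3/4}$. The integral
\begin{equation*}
V(x)=\frac1{2\pi i}\int_{\Re z=s}F(z)\,e^{zx-z^{3/4}}dz
\end{equation*}
therefore converges, is independent of $s$ by Cauchy's theorem, is real, and satisfies \eqref{eqn:V bound}. Letting $s\to\infty$ shows that $V(x)=0$ for $x\le0$. Fourier inversion on the line $\Re z=N$ gives the stated moments.
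\end{proof}

For part (a) we need the moments $\tau_N\kappa_{N,\ell}^{-1/2}$ for all $N\ge\ell$. Lemma~\ref{lem:laplace} does not apply to them directly, because $\kappa_{z,\ell}^{-1/2}$ has a branch point at $z=\ell-\frac12$. We remove it by smoothing in the variable $\sqrt{z-\ell}$. The smoothed function may be very large for $z<\ell$, but those moments never enter \eqref{eqn:first}, and a cutoff in $x$ will remove their cost.

\begin{lem}\label{lem:moments}
There are real $v_\ell\in C^\infty(\R)$, supported in $[0,x_*]$, such that for every $p$,
\begin{gather}
\Big|\tau_N^{-1}\int v_\ell(x)e^{-Nx}dx-\kappa_{N,\ell}^{-1/2}\Big|\le C_pN^{-p}\qquad(N\ge\max(\ell,1)),\label{eqn:v moments}\\
|v_\ell^{(p)}(x)|\le C_p\exp\big(-c\ell^{3/4}+sx-0.9\,s^{3/4}\big)\qquad(s\ge0),\label{eqn:v bound}
\end{gather}
with $c>0$ and $C_p$ independent of $\ell$, $N$, $s$ and $x$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
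Put $L=\ell+1$ and $u(\eta)=\kappa_{\ell+\eta^2,\ell}^{-1/2}$. By \eqref{eqn:kappa size}, this even function is holomorphic and uniformly bounded on $\{\Re\eta^2>-\frac14\}$. That region contains the disc of radius $(1+|\eta|)/5$ about each real $\eta$. By Cauchy's estimates, the Taylor polynomial of $u$ of degree $p-1$ at a real point $\eta$ approximates $u(\eta+h)$ with error at most
\begin{equation}\label{eqn:taylor}
C_p\big(|h|/(1+|\eta|)\big)^p
\end{equation}
when $|h|\le(1+|\eta|)/10$. The same bound holds for larger real $h$, since $u$ is bounded and each term of the polynomial is then at most \eqref{eqn:taylor}.

Fix an even real Schwartz function $\beta$ whose Fourier transform is supported in $(-1,1)$ and equals $1$ near $0$. It has integral one and its higher moments vanish. Let $\tilde u$ be the convolution of $u$ with $L^{1/8}\beta(L^{1/8}\,\cdot)$. Then $\tilde u$ is even and entire, and $|\tilde u(\eta)|\le C\exp(L^{1/8}|\Im\eta|)$ by the Paley--Wiener theorem. For real $\eta$, \eqref{eqn:taylor} gives
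\begin{equation*}
|\tilde u(\eta)-u(\eta)|\le C_p\big(L^{1/8}(1+|\eta|)\big)^{-p}.
\end{equation*}
Thus $F_\ell(z)=\tilde u(\sqrt{z-\ell})$ is entire and real on $\R$. Since $L(1+N-\ell)\ge N$ for $N\ge\ell$, it satisfies
\begin{equation}\label{eqn:F}
|F_\ell(z)|\le Ce^{L^{5/8}+|z|^{5/8}},\qquad|F_\ell(N)-\kappa_{N,\ell}^{-1/2}|\le C_pN^{-p/8}.
\end{equation}

Let $V_\ell$ be given by Lemma~\ref{lem:laplace}, with $D=Ce^{L^{5/8}}$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set
\begin{equation*}
v_\ell(x)=\chi(x/x_\ell)V_\ell(x),\qquad x_\ell=\min(x_*/2,\ 2L^{-1/4}).
\end{equation*}
By \eqref{eqn:V bound} with $s=0$, the cutoff changes the $N$th moment by at most $C\exp(L^{5/8}-Nx_\ell)$. For $L\le N+1$ this is at most $C\tau_N^{3/2}$. Together with \eqref{eqn:F}, this proves \eqref{eqn:v moments}.

For \eqref{eqn:v bound}, let $\vartheta=10^{-8}$, so that $0.05\,\vartheta^{3/4}=5\vartheta$, and apply \eqref{eqn:V bound} with $s'=\max(s,\vartheta L)$ in place of $s$. On the support of $v_\ell$ we have $0\le x\le4L^{-1/4}$, so
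\begin{equation*}
s'x\le sx+4\vartheta L^{3/4},\qquad0.95\,(s')^{3/4}\ge0.9\,s^{3/4}+5\vartheta L^{3/4}.
\end{equation*}
We gain the factor $e^{-\vartheta L^{3/4}}$. Half of it absorbs both $D$ and the powers of $L$ that come from differentiating the cutoff.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
(a) The $C^p$ norms of the $Y_{2\ell}^m$ grow polynomially in $\ell$. So \eqref{eqn:v bound} with $s=0$ shows that \eqref{eqn:W} converges in $C^\infty$. Since $r^N=R^Ne^{-Nx/2}$ and $0.9\cdot2^{-3/4}>0.53$, the choice $s=N/2$ gives \eqref{eqn:second}. Since $|dx|=2\,|dr|/r$, Lemma~\ref{lem:basis} shows that the left side of \eqref{eqn:first} equals
\begin{equation*}
R^{2N}\sum_{\ell\le N}\sum_{|m|\le 2\ell}\xi_{\ell,m}\,\kappa_{N,\ell}^{1/2}\Big(\int v_\ell(x)e^{-Nx}dx\Big)T_N^{\ell,m}.
\end{equation*}
Now \eqref{eqn:first} follows from \eqref{eqn:v moments} and \eqref{eqn:kappa size}.

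(b) For $N\in\ncal$ put
\begin{equation*}
F_N(z)=\Big(\frac zN\Big)^{\lceil N^{0.7}\rceil}\prod_{N'\in\ncal\setminus\{N\}}\Big(1+\frac{N-z}{N'-N}\Big).
\end{equation*}
This entire function equals $1$ at $N$ and vanishes on the rest of $\ncal$. Let $T=|z|+N$. Splitting at $N'=2T$ bounds the logarithm of the modulus of the infinite product by $CT^{1/2}\log(1+T)\le CT^{5/8}$. Hence $|F_N(z)|\le\exp(-N^{0.7}+CN^{5/8})$ if $|z|\le N/e$, and $|F_N(z)|\le\exp(C|z|^{0.7})$ otherwise. So Lemma~\ref{lem:laplace} applies with $D=C\exp(-N^{0.7}/2)$ and gives functions $V_N$.

By Lemma~\ref{lem:basis} and \eqref{eqn:kappa size}, $H_N=T_N(h_N)$ for a polynomial $h_N$ of degree at most $2N$ whose $C^p$ norms grow polynomially in $N$. Put
\begin{equation*}
W=\frac2r\,\chi(2x/x_*)\sum_{N\in\ncal}V_N(x)h_N(\theta).
\end{equation*}
Smoothness and \eqref{eqn:second} follow from \eqref{eqn:V bound} as before. Without the cutoff, \eqref{eqn:first} would hold with no error. The sum is bounded, so the cutoff changes its left side by $O(R^{2N}e^{-Nx_*/2})$.
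\end{proof}

\section{Proof of main theorems}\label{sec:main}

\subsection{Reduction to diagonal blocks}

We use the following form of the Rayleigh--Ritz approximation.

\begin{lem}\label{lem:cluster}
Let $P$ be self-adjoint with compact resolvent and with at most $n$ eigenvalues in $I=(E-\gamma,E+\gamma)$. Let $S$ be an $n$-dimensional subspace of its domain on which $\|(P-E)f\|\le\eta\|f\|$, where $\eta\le\gamma/2$. Let $B$ be the compression of $P-E$ to $S$. Then there is an isometry $\mathcal U$ from $S$ onto the range of $1_I(P)$ with
\begin{equation*}
\|\mathcal Uf-f\|\le C(\eta/\gamma)\|f\|,\qquad\|\mathcal U^*(P-E)\mathcal U-B\|\le C\eta^2/\gamma.
\end{equation*}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Let $Q=1_I(P)$. For a unit vector $f\in S$, the spectral theorem gives $\|(1-Q)f\|\le\eta/\gamma$, and hence $|\langle(P-E)f,(1-Q)f\rangle|\le\eta^2/\gamma$. So the compression $G$ of $Q$ to $S$ satisfies $\|G-1\|\le\eta^2/\gamma^2\le\frac14$, and the compression of $(P-E)Q$ is within $\eta^2/\gamma$ of $B$. The map $\mathcal U=QG^{-1/2}$ is an isometry, and it is onto by a dimension count. Both estimates follow, since $\|B\|\le\eta$.
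\end{proof}

Let $\Lambda_*$ be the Dirichlet-to-Neumann map of the Euclidean ball, equal to $N$ on $\hcal_N$.

\begin{lem}\label{lem:DN}
Suppose that $W$ realizes $(H_N)_{N\in\ncal}$, and that $t>0$ and $w=tW>-1$. Then $K=\Lambda_w-\Lambda_*$ is bounded on $L^2(S^2)$, and
\begin{align*}
\|K\Pi_N\|&\le CNR^N\tau_N^{0.53}&&(N\ge1),\\
\Pi_NK\Pi_N&=tN^2R^{2N}\tau_N\big(H_N+O(N^{-\infty})\big)&&(N\in\ncal).
\end{align*}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:DN}]
We divide all volumes by $4\pi$, so that Euclidean volume is $dy=r^2dr\,d\theta$. In dimension three the Dirichlet form of \eqref{eqn:metric} is affine in $w$:
\begin{equation*}
\ecal_w(u,u')=\ecal_0(u,u')+\int w\,\partial_ru\,\partial_ru'\,dy.
\end{equation*}
For smooth $f$ on $S^2$, let $u_f$ be its harmonic extension to the Euclidean ball, and put
\begin{equation*}
e(f)=\|u_f\|_{H^1(r\le r_1)}+\|w\,\partial_ru_f\|_{L^2}.
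\end{equation*}
Let $\zeta$ be a radial cutoff that vanishes near $\{r\le r_0\}$ and equals $1$ for $r\ge r_1$, and regard $\zeta u_f$ as a function on $X$. The $g_w$-harmonic extension of $f$ is $\zeta u_f-h_f$, where $h_f$ is the $\ecal_w$-orthogonal projection of $\zeta u_f$ onto $H_0^1(X)$. For $h\in H_0^1(X)$,
\begin{equation*}
\ecal_w(h_f,h)=-\int h\,\Delta(\zeta u_f)\,dy+\int w\,\partial_ru_f\,\partial_rh\,dy.
\end{equation*}
Here $\Delta(\zeta u_f)=[\Delta,\zeta]u_f$ is supported in $\{r\le r_1\}$. Taking $h=h_f$ and using Poincar\'e's inequality, we get $\ecal_w(h_f,h_f)\le Ce(f)^2$. Moreover,
\begin{align*}
\langle\Lambda_wf,f'\rangle&=\ecal_w(\zeta u_f,\zeta u_{f'})-\ecal_w(h_f,h_{f'}),\\
\langle\Lambda_*f,f'\rangle&=\ecal_0(\zeta u_f,\zeta u_{f'})+O\big(e(f)e(f')\big).
\end{align*}
Subtracting gives
\begin{equation}\label{eqn:K}
\langle Kf,f'\rangle=\int w\,\partial_ru_f\,\partial_ru_{f'}\,dy+O\big(e(f)e(f')\big).
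\end{equation}

Since $R<1$, we have $\|u_{f'}\|_{H^1(r\le R)}\le C\|f'\|$. Hence $\|Kf\|\le Ce(f)\le C\|f\|$. For $f\in\hcal_N$ we have $u_f=r^Nf$, so \eqref{eqn:second} and $r_1<R$ give $e(f)\le CNR^N\tau_N^{0.53}\|f\|$. This is the first estimate. For $f,f'\in\hcal_N$, the integral in \eqref{eqn:K} is $tN^2$ times a matrix element of \eqref{eqn:first}, and the error is $O(N^2R^{2N}\tau_N^{1.06})\|f\|\|f'\|$. Since $\tau_N^{0.06}=O(N^{-\infty})$, the second estimate follows.
\end{proof}

\subsection{Computations with GOE eigenvalues}

For a symmetric $n\times n$ matrix $G$ with simple eigenvalues $\mu_1<\dotsb<\mu_n$ and for $\Phi\in C_c^\infty(0,\infty)$, put
\begin{equation*}
S_\Phi(G)=\frac1n\sum_{i\le n-2}\Phi\Big(\frac{\mu_{i+2}-\mu_{i+1}}{\mu_{i+1}-\mu_i}\Big),\qquad S_*(G)=\frac1n\#\{i:\mu_{i+1}-\mu_i<n^{-2}\}.
\end{equation*}

\begin{lem}\label{lem:GOE}
Let $H$ be an $n\times n$ GOE matrix.
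\begin{enumerate}
\item[(a)] With probability at least $1-n^{-3/2}$, all gaps of $H$ exceed $n^{-4}$.
\item[(b)] The variance of $S_\Phi(H)$ is $O(n^{-1})$.
\item[(c)] For each $C$, uniformly over deterministic symmetric $B$ with $\|B\|\le C\sqrt n$, we have $\E S_\Phi(H+B)\to\int\Phi\,d\nu$ and $\E S_*(H+B)\to0$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:GOE}]
(a) The density $e^{-U}$ vanishes on the boundary of its domain, so integration by parts gives $\E\sum_{j>k}\partial_jU=0$. By \eqref{eqn:U},
\begin{equation*}
\E\frac1{\mu_{k+1}-\mu_k}\le\E\sum_{i\le k<j}\frac1{\mu_j-\mu_i}=\E\sum_{j>k}\mu_j\le(n\,\E\tr H^2)^{1/2}\le n^{3/2}.
\end{equation*}
Apply Markov's inequality and sum over $k$.

(b) As in \cite{ESY}, we use the convexity of the logarithmic interaction. For $v\in\R^n$ put $b_i=(v_{i+1}-v_i)/(\mu_{i+1}-\mu_i)$. Then $U''(v,v)\ge\sum b_i^2$. The derivative along $v$ of the logarithm of the $i$th ratio is $b_{i+1}-b_i$. Thus
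\begin{equation*}
|\partial_vS_\Phi|\le\frac Cn\sum|b_i|\le Cn^{-1/2}\,U''(v,v)^{1/2}.
\end{equation*}
The Brascamp--Lieb inequality \cite{BrL} bounds the variance by $\E\langle(U'')^{-1}\nabla S_\Phi,\nabla S_\Phi\rangle$, which is therefore $O(n^{-1})$.

(c) It suffices to show that $n^{-1}\sum_i\operatorname{Law}(\mathbf s_i)$ converges weakly to $\mathcal P$, for every admissible sequence of matrices $B$. Indeed, $\mathcal P$ is carried by the open quadrant and $\varrho$ is bounded. First let $B=0$. For continuous $F$ with $0\le F\le1$,
\begin{equation*}
\frac1n\sum_iF(\mathbf s_i)=\int_\R\ \sum_{y_i\in[E,E+1/n]}F(\mathbf s_i)\,dE.
\end{equation*}
For $E$ in the bulk, convergence to $\mathrm{Sine}_1$ shows that the integrand converges in law. Its limit has mean equal to $\int F\,d\mathcal P$ times the semicircle density at $E$. By Fatou's lemma, the lower limit of the expectation of the left side is at least $\int F\,d\mathcal P$. The same bound for $1-F$ gives convergence.

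For general $B$, the set $\{\varrho<\delta\}$ has $\varrho$-mass $O(\delta)$. So Theorem~\ref{theo:EKS} covers all but $O(\delta n)$ indices. Apply it to $B$ and to $0$, and let $n\to\infty$ and then $\delta\to0$. The two averaged laws have the same limit on $C_c^\infty(\R^2)$. That limit is a probability measure, so the convergence is weak.
\end{proof}

\subsection{Transfer argument}

\begin{proof}[Proof of Theorems~\ref{theo:main} and~\ref{theo:sparse}]
For Theorem~\ref{theo:main}, let the $\xi_{\ell,m}$ be independent standard Gaussians, and define $W$ and $H_N$ by \eqref{eqn:W} and \eqref{eqn:HN}. By Lemma~\ref{lem:basis}, each $H_N$ is a GOE matrix. Almost surely $|\xi_{\ell,m}|\le C(1+\ell)$, so that $W$ realizes $(H_N)_{N\ge1}$. By Lemma~\ref{lem:GOE}(a) and the Borel--Cantelli lemma, almost surely all gaps of $H_N$ exceed $d_N^{-4}$ for large $N$. For Theorem~\ref{theo:sparse}, let $H_N$ have eigenvalue $k$ on $\psi_{N,k}$, and take $W$ from Proposition~\ref{prop:linear}(b). From here on the argument is deterministic and is the same in both cases.

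Fix $t$ and put $w=tW$. By Lemma~\ref{lem:DN}, $\sum_N\|K\Pi_N\|<\infty$. So $K=K_0+K_1$, where $K_0$ is the compression of $K$ to finitely many $\hcal_N$ and $\|K_1\|<\frac14$. The ordered eigenvalues of $\Lambda_*+K_0$ and of $\Lambda_*$ agree from some index on. By the min-max principle, for large $N$ the eigenvalues of $\Lambda_w$ in $(N-\frac12,N+\frac12)$ are exactly the $\sigma_{N^2+N+k}$ with $|k|\le N$.

Apply Lemma~\ref{lem:cluster} with $S=\hcal_N$, $E=N$, $\gamma=\frac12$ and $\eta=CNR^N\tau_N^{0.53}$. With Lemma~\ref{lem:DN} it gives
\begin{equation*}
\mathcal U^*(\Lambda_w-N)\mathcal U=tN^2R^{2N}\tau_N\big(H_N+O(N^{-\infty})\big),
\end{equation*}
where $\mathcal U$ is within $O(N^{-\infty})$ of the inclusion of $\hcal_N$. This proves \eqref{eqn:main values}. Because the gaps of $H_N$ exceed $d_N^{-4}$, it also shows that these eigenvalues are simple for large $N$ and that \eqref{eqn:main vectors} holds in $L^2$. By ellipticity, $\varphi_j$ and $\psi_{N,k}$ have norm $O(N^s)$ in each Sobolev space $H^s$. Interpolation and Sobolev embedding now give \eqref{eqn:main vectors} in $C^p$.
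\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:chaos}]
Each $\pm\psi_{N,k}$ is distributed as a uniform unit vector $\psi\in\hcal_N$. A property of $\psi$ that fails with probability $O(N^{-3})$ therefore holds almost surely for all $\pm\psi_{N,k}$ with $N$ large. No independence is needed for this. We then pass to $\varphi_j$ by Theorem~\ref{theo:main}, using $\sigma_j=N+O(N^{-\infty})$ and $j\sim N^2$.

(i) Let $A_1,A_2,\dotsc$ be the images, under a fixed linear quantization, of an orthonormal basis of Laplace eigenfunctions on $S^*S^2$. Their norms grow polynomially. By \eqref{eqn:levy}, with probability $1-O(N^{-3})$ we have for all $i$
\begin{equation*}
\big|\langle A_i\psi,\psi\rangle-d_N^{-1}\tr\Pi_NA_i\Pi_N\big|\le C\|A_i\|\big(\log(iN)/N\big)^{1/2}.
\end{equation*}
Any classical $A\in\Psi^0$ equals $\sum c_iA_i+A'$, where the $c_i$ decay rapidly and $A'\in\Psi^{-1}$. Since $\|A'\Pi_N\|=O(N^{-1})$, the claim follows from the local Weyl law $d_N^{-1}\tr\Pi_NA\Pi_N=\omega(A)+O(N^{-1})$ (see \cite{We,Z1}).

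(ii) The functional $\psi\mapsto\psi(\theta)$ has norm $d_N^{1/2}$. By \eqref{eqn:levy}, with probability $1-O(N^{-3})$ we have $|\psi|\le C(\log N)^{1/2}$ on a $\frac1{2N}$-net of $O(N^2)$ points. Bernstein's inequality $\|\nabla\psi\|_\infty\le N\|\psi\|_\infty$ extends the bound to $S^2$.

(iii) Fix a closed disc $D\subset\R^2$ and a bounded Lipschitz function $\Phi$ on $C(D)$. For $f\in\hcal_N$ let $f_e(y)=f(\exp_\theta(ey/N))$. The value $|f(\theta)|^2$ is at most $CN^2$ times the integral of $f^2$ over the cap of radius $1/N$ about $\theta$ \cite[Claim~2.2]{NS}. Integrating over frames gives $\int\|f_e\|_{C(D)}^2\,de\le C_D\|f\|^2$. So $\psi\mapsto\int\Phi(\psi_e)\,de$ is Lipschitz uniformly in $N$. By \eqref{eqn:levy} it is within $N^{-1/4}$ of its mean with probability $1-O(N^{-3})$.

By rotation invariance, that mean is $\E\Phi(\psi_e)$ for any fixed frame $e$. Write $\psi=f/\|f\|$, where $f$ is Gaussian with covariance $P_N(\theta\cdot\theta')$. Then $\|f\|\to1$ in probability. The covariance of $f_e$ tends to $J_0(|y-y'|)$ by Hilb's formula, and the Gaussian fields $f_e$ are tight because $\E|f_e(y)-f_e(y')|^2\le C|y-y'|^2$. Hence the mean has the required limit. Countably many pairs $(D,\Phi)$ determine convergence in law.

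(iv) We first show that, with probability $1-O(N^{-3})$,
\begin{equation}\label{eqn:stable}
|\psi|+|\nabla\psi|>\delta:=N^{-9}\quad\text{on }S^2.
\end{equation}
Let $f$ be as above. Except with exponentially small probability, $\|f\|\le2$, and then $\|f\|_{C^2}\le CN^3$. If \eqref{eqn:stable} also fails, then $|f|+|\nabla f|\le C\delta$ at some point of a fixed $\delta N^{-3}$-net with $O(N^6\delta^{-2})$ points. At each point, $(f,\nabla f)$ is a Gaussian vector in $\R^3$ with uniformly bounded density. The total probability is therefore $O(N^6\delta)=O(N^{-3})$.

By \eqref{eqn:stable} and \eqref{eqn:main vectors}, zero is a regular value of every function on the segment from $\pm\psi_{N,k}$ to $\varphi_j$ when $N$ is large. Their nodal sets are therefore isotopic. On the sphere, the number of nodal domains is then one more than the number of nodal components, and Theorem~\ref{theo:NS} applies.

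(v) Put $Z_N=|S_\Phi(H_N)-\E S_\Phi(H_N)|$. By Lemma~\ref{lem:GOE}(b), $\sum Z_N/N$ has finite mean, so it converges almost surely. Kronecker's lemma gives $T^{-2}\sum_{N\le T}d_NZ_N\to0$. By Lemma~\ref{lem:GOE}(c), it follows that
\begin{equation*}
T^{-2}\sum_{N\le T}d_NS_\Phi(H_N)\to\int\Phi\,d\nu
\end{equation*}
almost surely, simultaneously for a countable dense set of $\Phi$. By \eqref{eqn:main values} and the lower bound on the gaps, each ratio inside the $N$th Steklov cluster is $1+O(N^{-\infty})$ times the corresponding ratio for $H_N$. Only two ratios per cluster involve another cluster, and a last incomplete cluster is negligible. Since $\nu$ is a probability measure on $(0,\infty)$, (v) follows.
\end{proof}

\section{Closed case}\label{sec:closed}

For Theorem~\ref{theo:closed} we put the perturbation in a thin neck, which most eigenfunctions reach only by tunneling. Two new points arise. The clusters must be separated from the eigenvalues of the states that do enter the neck. Also, the radial profile now depends on two quantum numbers, so we obtain deformed GOE matrices in place of exact ones.

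\subsection{The metric}

Let $\Sigma$ be the spindle $(0,\pi)\times S^2$ with metric $dr^2+\frac14\sin^2r\,g_{S^2}$, and let $P_\Sigma$ be its nonnegative Friedrichs Laplacian. In degree $N$, conjugation by $\sin r$ turns $P_\Sigma$ into $-\partial_r^2+4N(N+1)\sin^{-2}r-1$, whose eigenfunctions are given by Gegenbauer polynomials. The eigenvalues are
\begin{equation*}
\lambda_\alpha=(n+q_N+\tfrac12)^2-1,\qquad q_N=\sqrt{d_N^2-\tfrac34},\qquad\alpha=(n,N),\quad n,N\ge0,
\end{equation*}
with multiplicity $d_N$. The numbers $d_N-q_N=\frac34(d_N+q_N)^{-1}$ lie in $(0,\frac12]$ and decrease in steps of size at least $c(N+1)^{-2}$. Hence
\begin{equation}\label{eqn:separation}
|\lambda_\alpha-\lambda_{\alpha'}|\ge c/(1+\lambda_\alpha)\qquad(\alpha'\ne\alpha).
\end{equation}

Fix a small $\rho>0$. Keep the part $\rho\le r\le\pi-\rho$ of $\Sigma$. Close it beyond $r=\pi-\rho$ with a smooth rotationally symmetric cap of size $O(\rho)$. Continue it on the other side, with warping function at most $\rho$, so that for $x:=-r\ge0$ it is the half-infinite cylinder $dx^2+\rho^2g_{S^2}$. Call this rotationally symmetric manifold $(M_\infty,g_\infty)$. Next, give $M$ minus a ball a metric that is a unit cylinder near the boundary, scale lengths by $\rho$, and substitute it for $\{x\ge1\}$. This defines a smooth metric on $M$.

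Let $\beta\ge0$ be smooth, supported in $[0,1]$, with integral one. For $k\ge3$ let $\xi_k$ be independent standard Gaussian vectors in $\bigoplus_{\ell\le k^6}\hcal_\ell$. Almost surely their $C^p$ norms grow polynomially in $k$, so
\begin{equation*}
w(x,\theta)=t\sum_{k\ge3}e^{-k^4}k^6\beta\big(k^6(x-1/k)\big)\,\xi_k(\theta)
\end{equation*}
is smooth and supported in $0\le x<\frac12$. Choose $t>0$, depending on the sample, so that $|w|\le\frac12$. Let $g$ be the metric on $M$ obtained by changing the neck to $dx^2+(1+w)\rho^2g_{S^2}$.

Finally, let $\chi_0$ be a smooth radial function with values in $[0,1]$, equal to $0$ on $\{3\rho\le r\le\pi-3\rho\}$ and to $1$ off $\{2\rho<r<\pi-2\rho\}$. It is defined on both $M$ and $M_\infty$. Put $\chi=\chi_0^{200}$, and let $P_s$ be the nonnegative Laplacian of $(M,e^{2s\chi}g)$ for $0\le s\le1$. We will show that this metric satisfies Theorem~\ref{theo:closed} for almost every $s$ and almost every sample.

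Call $\alpha$ \emph{good} if $N\ge100\rho\lambda_\alpha^{1/2}$. Counted with multiplicity, $\Sigma$ has $(1+o(1))T^3/12$ eigenvalues below $T^2$, and for large $T$ those that are not good number $O(\rho^2T^3)$. The volumes of $\Sigma$ and of $(M,e^{2s\chi}g)$ differ by $O(\rho^2)$. By Weyl's law we may fix $\rho$ so that, for every $s$ and every sample,
\begin{equation}\label{eqn:density}
\liminf_{T\to\infty}\ \frac{1}{\#\{j:\lambda_j(P_s)\le T^2\}}\sum_{\alpha\text{ good},\ \lambda_\alpha\le T^2}d_N\ \ge1-\varepsilon.
\end{equation}
From now on $\alpha$ is good, $\lambda=\lambda_\alpha\asymp N^2$ is large, and constants may depend on $\rho$.

\subsection{Isolation of the clusters}

We vary $s$ in order to move the states that enter the neck. Hassell \cite{H} used a parameter in a similar way to bound the number of eigenvalues near a quasimode.

\begin{lem}\label{lem:isolation}
Fix $w$. For almost every $s$ and all but finitely many good $\alpha$, the operator $P_s$ has at most $d_N$ eigenvalues in $I_\alpha=(\lambda-\lambda^{-50},\lambda+\lambda^{-50})$.
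\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:isolation}]
Choose analytic branches of eigenvalues $E(s)$ and normalized eigenfunctions $u$ of $P_s$. The energy density scales by $e^{s\chi}$ and the volume by $e^{3s\chi}$. So, with all quantities taken in the metric $e^{2s\chi}g$,
\begin{equation*}
E'=\int\chi\big(|\nabla u|^2-3Eu^2\big)=\int\big(\tfrac12\Delta\chi-2E\chi\big)u^2.
\end{equation*}
The first expression gives $|E'|\le3E$, so only $O(\lambda^{3/2})$ branches meet $I_\alpha$. Since $|\Delta\chi|\le C\chi^{0.99}\le E\chi+C'E^{-99}$, the second gives
\begin{equation*}
E\int\chi u^2\le-E'+CE^{-99}.
\end{equation*}
For each branch, $|\int_0^11_{I_\alpha}(E)E'\,ds|\le|I_\alpha|$. Summing over the branches yields
\begin{equation*}
\int_0^1\tr\big(\chi1_{I_\alpha}(P_s)\big)\,ds\le C\lambda^{-49.5}.
\end{equation*}
There are $O(\Lambda)$ pairs with $\lambda_\alpha\le\Lambda$, so these bounds remain summable after multiplication by $\lambda^{48}$. Thus, for almost every $s$ and all large $\alpha$,
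\begin{equation}\label{eqn:small mass}
\|\chi^{1/2}u\|\le\lambda^{-24}\|u\|\quad\text{for all $u$ in the range of }1_{I_\alpha}(P_s).
\end{equation}

Let $\zeta$ be a radial cutoff supported in $\{\rho<r<\pi-\rho\}$ and equal to $1$ on $\{2\rho\le r\le\pi-2\rho\}$. For $u$ as in \eqref{eqn:small mass}, regard $\zeta u$ as a function on $\Sigma$. Then $\|\zeta u\|\ge c\|u\|$, and
\begin{equation*}
(P_\Sigma-\lambda)\zeta u=\zeta(P_s-\lambda)u+Du,\qquad D=\zeta(P_\Sigma-P_s)+[P_\Sigma,\zeta].
\end{equation*}
The coefficients of the second order operator $D$ are smooth multiples of $\chi_0^{199}$, so those of $D^*D$ are $O(\chi^{1/2})$. Hence $\|Du\|^2\le C\|\chi^{1/2}u\|\|u\|_{H^4}\le C\lambda^{-22}\|u\|^2$, and $\|(P_\Sigma-\lambda)\zeta u\|\le C\lambda^{-11}\|\zeta u\|$. By \eqref{eqn:separation}, $\zeta u$ cannot be orthogonal to the $\lambda$-eigenspace of $P_\Sigma$ unless $u=0$. That eigenspace has dimension $d_N$.
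\end{proof}

\subsection{Computation of the splitting}

For good $\alpha$ we have $4N(N+1)\sin^{-2}r\ge400\lambda$ within distance $10\rho$ of the tips of $\Sigma$. By Agmon's estimate, the eigenfunctions for $\lambda_\alpha$ are exponentially small within distance $5\rho$ of the tips. Cutting them off between distances $3\rho$ and $4\rho$ gives $O(\lambda^{-\infty})$ quasimodes of degree $N$ on $(M_\infty,e^{2s\chi}g_\infty)$. In degree $N$ the essential spectrum of that manifold starts at $e^{-2s}N(N+1)/\rho^2>2\lambda$. So it has an eigenvalue $E_\alpha=\lambda+O(\lambda^{-\infty})$, with normalized eigenfunctions $\phi_\alpha(r)Y(\theta)$ for unit $Y\in\hcal_N$. On the cylinder,
\begin{equation}\label{eqn:z}
\phi_\alpha=c_\alpha e^{-zx},\qquad z^2=z_\alpha^2=N(N+1)/\rho^2-e^{2s}E_\alpha.
\end{equation}
Here $z\asymp N$, $z^2\ge2e^{2s}E_\alpha$ and $0<|c_\alpha|\le CN^{1/2}$. These quantities depend on $s$ but not on the sample.

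The $k$th layer of $w$ is weighted by
\begin{equation*}
m_k=e^{-k^4}\int k^6\beta\big(k^6(x-1/k)\big)e^{-2zx}dx.
\end{equation*}
By \eqref{eqn:kappa size}, $c_0=\inf\kappa_{N,\ell}$ is positive. Put
\begin{equation*}
k_\alpha=(z/2)^{1/5},\qquad m^2=c_0\!\!\sum_{|k-k_\alpha|<2}\!\!m_k^2,\qquad G_\alpha=\frac1m\sum_{|k-k_\alpha|<2}m_kT_N(\xi_k).
\end{equation*}

\begin{lem}\label{lem:splitting}
Let $s$ be as in Lemma~\ref{lem:isolation}. For large good $\alpha$, the operator $P_s$ has exactly $d_N$ eigenvalues in $I_\alpha$. They are $E_\alpha+\delta_\alpha(\mu_i+O(N^{-\infty}))$, where $\delta_\alpha>0$ and the $\mu_i$ are the eigenvalues of $G_\alpha$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:splitting}]
The function $h(k)=k^4+2z/k$ has its minimum $h_*=5k_\alpha^4$ at $k_\alpha$, and $h''\ge8k_\alpha^2$ on $(0,\infty)$. Also $e^{-h(k)-2z/k^6}\le m_k\le e^{-h(k)}$. It follows that
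\begin{equation}\label{eqn:layers}
m\ge e^{-h_*-Ck_\alpha^2},\qquad m_k\le Cm\,e^{-ck_\alpha^2|k-k_\alpha|}\quad\text{if }|k-k_\alpha|\ge2.
\end{equation}
The minimum of $k^4+z/k$ is $2^{-4/5}h_*>0.57h_*$. Therefore
\begin{equation}\label{eqn:w small}
\sup\,(|w|+|\partial_xw|)e^{-zx}\le C\sum_kk^Ce^{-k^4-z/k}\le Ce^{-0.55h_*}.
\end{equation}

For $Y\in\hcal_N$, let $u_Y$ be $\phi_\alpha Y$ cut off in $\frac12\le x\le1$, regarded as a function on $M$. By \eqref{eqn:w small}, the map $Y\mapsto u_Y$ is an isometry up to $O(N^{-\infty})$, and
\begin{equation*}
\|(P_s-E_\alpha)u_Y\|\le\eta\|u_Y\|,\qquad\eta=C|c_\alpha|N^2e^{-0.55h_*}.
\end{equation*}
In the form $\langle(P_s-E_\alpha)u_Y,u_{Y'}\rangle$, with $Y$ and $Y'$ unit vectors, the cutoff contributes $O(c_\alpha^2e^{-z})$. The remaining part is
\begin{multline*}
\iint w\,\big(e^s(\phi_\alpha')^2-e^{3s}E_\alpha\phi_\alpha^2\big)YY'\rho^2\,dx\,d\theta\\
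=tc_\alpha^2\rho^2e^s(z^2-e^{2s}E_\alpha)\sum_km_k\langle T_N(\xi_k)Y,Y'\rangle.
\end{multline*}
Put $\delta_\alpha=tc_\alpha^2\rho^2e^s(z^2-e^{2s}E_\alpha)m$. By \eqref{eqn:layers} and the polynomial bounds on the $\xi_k$, the compression of $P_s-E_\alpha$ to the space of the $u_Y$ is unitarily equivalent to $\delta_\alpha(G_\alpha+O(N^{-\infty}))$. Now apply Lemmas~\ref{lem:cluster} and~\ref{lem:isolation} with $\gamma=\frac12\lambda^{-50}$. The relative error is
\begin{equation*}
\eta^2/(\gamma\delta_\alpha)\le N^Ce^{-0.1h_*+Ck_\alpha^2}=O(N^{-\infty}).\qedhere
\end{equation*}
\end{proof}

\subsection{Law of large numbers}

\begin{proof}[Proof of Theorem~\ref{theo:closed}]
Fix $s$. Since $N\asymp k_\alpha^5$, each layer that occurs in $G_\alpha$ contains all degrees up to $2N$. By Lemma~\ref{lem:basis}, the coordinates of $G_\alpha$ in the basis $T_N^{\ell,m}$ are independent centered Gaussians of variance $\kappa_{N,\ell}/c_0\ge1$. So $G_\alpha$ has the law of $H+B$, where $H$ is a GOE matrix and $B$ is an independent Gaussian matrix whose coordinates have variance $\kappa_{N,\ell}/c_0-1$.

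We claim that $\E\|B\|\le CN^{1/2}$. Split $B$ into the parts with $\ell<N^{1/2}$ and with $\ell\ge N^{1/2}$. Each part has a rotation invariant law, so by Schur's lemma its expected square is a scalar. Taking the trace gives $\varsigma^2\le Cd_N^{-1}\sum_\ell(4\ell+1)\kappa_{N,\ell}$, summed over the relevant $\ell$. By \eqref{eqn:kappa size}, the first part has $\varsigma^2\le CN^{1/2}$, and the second has $\varsigma^2\le CN$ and $v^2\le CN^{1/2}$. The two bounds of Theorem~\ref{theo:BBH}, applied to the two parts in this order, prove the claim. Conditioning on $B$, and using Markov's inequality and Lemma~\ref{lem:GOE}(c), we obtain
\begin{equation*}
\E S_\Phi(G_\alpha)\to\int\Phi\,d\nu,\qquad\E S_*(G_\alpha)\to0.
\end{equation*}

Let $Z_\alpha$ denote either of these bounded statistics, and consider the $O(T^2)$ large good pairs with $\lambda_\alpha\le T^2$. The variables $Z_\alpha$ and $Z_{\alpha'}$ are independent unless $|k_\alpha-k_{\alpha'}|<4$, which forces $|z_\alpha-z_{\alpha'}|\le CT^{4/5}$. By \eqref{eqn:z}, pairs with the same $N$ and different $n$ have values of $z$ at distance at least $c$. So each $Z_\alpha$ is independent of all but $O(T^{9/5})$ of the others, taken one at a time. Consequently
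\begin{equation*}
T^{-3}\sum_{\alpha\text{ good},\ \lambda_\alpha\le T^2}d_N\,(Z_\alpha-\E Z_\alpha)
\end{equation*}
has variance $O(T^{-1/5})$. By Chebyshev's inequality and the Borel--Cantelli lemma, it tends to zero almost surely along the sixth powers. The total weight of the pairs between consecutive sixth powers is $o(T^3)$, so it tends to zero along all $T$.

By Fubini's theorem we may choose $s$ and a sample for which Lemma~\ref{lem:isolation} applies and for which this convergence holds for $S_*$ and for a countable dense set of $\Phi$. By Lemma~\ref{lem:splitting}, each large good $\alpha$ accounts for $d_N$ consecutive eigenvalues of $P_s$, and these clusters are disjoint by \eqref{eqn:separation}. Let $\jcal$ be the set of $j$ such that $\lambda_j,\lambda_{j+1},\lambda_{j+2}$ lie in one such cluster and the two corresponding gaps of $G_\alpha$ are at least $d_N^{-2}$.

The weighted averages of $S_*(G_\alpha)$ tend to zero, so $\jcal$ omits only a set of density zero from the indices in these clusters. By \eqref{eqn:density}, its lower density is at least $1-\varepsilon$. For $j\in\jcal$, the gap ratio of $P_s$ is $1+O(N^{-\infty})$ times that of $G_\alpha$. Since the weighted averages of $S_\Phi(G_\alpha)$ tend to $\int\Phi\,d\nu$, these ratios are equidistributed with respect to $\nu$.
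\end{proof}

\end{document}
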